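# Coverage of Projection-Posterior Credible Intervals under Monotonicity of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study credible intervals at an interior point $x_0$ in univariate regression, when the $k$th derivative of the regression function $f$ is known to be nonnegative. Samples from a conjugate posterior on step functions are projected on the constrained class. Chakraborty and Ghosal (*Ann. Statist.* **49** (2021) 1011–1028) found the limiting coverage of the resulting quantile intervals for $k=1$, a positive slope and sub-Gaussian errors. We find it for every $k\ge1$ and for each of $f(x_0),\dots,f^{(k-1)}(x_0)$. We assume that the errors have finite variance and that the number of steps lies in an explicit range. We also assume that the increments of the true $(k-1)$th derivative at $x_0$ follow a power law, with positive constants that may differ on the two sides. The limit depends on the truth only through the exponent and the ratio of the two constants. Hence, if $f^{(k)}(x_0)>0$, recalibration gives intervals for $f(x_0)$ with exact asymptotic coverage and length $O_P(n^{-k/(2k+1)})$. If the two constants agree and $k-l$ is odd, the unadjusted equal-tailed interval for $f^{(l)}(x_0)$ has limiting coverage at least its credibility, whatever the exponent.

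*Key words and phrases.* Convex regression, coverage, credible interval, $k$-monotonicity, projection-posterior, recalibration.

## 1. Introduction

Consider the model $Y=f(X)+\varepsilon$, where $X\in[0,1]$ and the error has mean zero. Qualitative knowledge about $f$ often goes beyond monotonicity. A cost curve may be increasing and convex, and its slope may be convex as well. Such knowledge is expressed by the condition $f^{(k)}\ge0$, possibly together with the same condition on derivatives of lower order. A restriction of higher order should give shorter intervals for $f(x_0)$, and it makes inference on derivatives possible. We determine the frequentist coverage of Bayesian intervals that use it.

The limit distribution of the isotonic least squares estimator was found by Brunk [6]. Other local shapes of the true function were treated by Wright [24] and by Mallick et al. [18]. For convex regression, Mammen [19] obtained the pointwise rate. Groeneboom et al. [15, 16] described the limit through the invelope of integrated Brownian motion, and Ghosal and Sen [12] allowed flatter functions. For $k\ge3$, Balabdaoui and Wellner [2] developed a limit theory for $k$-monotone densities. It was conditional on a conjecture about Hermite splines, which was later disproved by Balabdaoui et al. [1].

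These limit laws contain derivatives of the unknown function, so they do not directly give confidence intervals. Banerjee [3] avoided this difficulty in monotone models by inverting likelihood ratio tests. Deng et al. [11] did so in convex models by normalizing with the length of a linear piece of the estimator. Cai et al. [7] constructed adaptive intervals in both settings.

Bayesian intervals need no such normalization, but in nonparametric problems their coverage can be far below their credibility (Cox [10]). Lin and Dunson [17] imposed monotonicity by projecting samples from an unrestricted posterior. Chakraborty and Ghosal [8] applied this idea to a prior on step functions. For $f_0'(x_0)>0$ and sub-Gaussian errors, they showed that the coverage of a quantile interval has a limit free of nuisance parameters. Their simulations indicated that this limit exceeds the credibility. Groeneboom and Jongbloed [14] related the method to the percentile bootstrap. Wang and Ghosal [23] treated several predictors and a first nonvanishing derivative of any order, under a moment condition somewhat stronger than finite variance. All these coverage results concern $k=1$. They rest on the switch relation or on a max-min formula, and neither is available for $k\ge2$. We are not aware of a coverage result for the projection-posterior even in convex regression.

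We extend the theorem of [8] to every order $k$ and every derivative of order $l<k$, with the same prior. The errors need only a finite variance. The increments of $f_0^{(k-1)}$ at $x_0$ must behave like $|s|^\alpha$ for some $\alpha>0$, with positive constants on both sides, and the number of steps must lie in a range determined by $k$ and $\alpha$. The limiting coverage is then given by a continuous, strictly increasing function $A$, which depends only on $k$, $l$, $\alpha$ and the ratio of the two constants. When $f_0^{(k)}(x_0)>0$, nothing unknown remains in $A$, and recalibration gives exact asymptotic coverage. When the constants agree and $k-l$ is odd, equal-tailed intervals are asymptotically valid without recalibration and without knowledge of $\alpha$. This includes the value of a monotone function, the slope of a convex function, and the value of a function with a convex derivative. The results hold for each fixed $f_0$ and are not claimed to be uniform in $f_0$. Functions that are polynomials of degree below $k$ near $x_0$ are not covered.

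The main tool is a deterministic estimate, which shows that the influence of distant data on the projection decays from one dyadic scale to the next. Its proof borrows the Caccioppoli inequality and the blow-up argument from elliptic regularity theory [13]. Comparing two solutions by integration by parts goes back, for $k=2$, to [15]. We also show that the limit has no atoms, which is needed to pass from a limit law to a coverage probability. The comparison of coverage with credibility combines Gaussian isoperimetry [5, 22] with a Neyman–Pearson bound familiar from randomized smoothing [9, 21].

Section 2 describes the assumptions and the prior. The results are stated in Section 3 and proved in Section 4. Three auxiliary lemmas are collected in the Appendix.

## 2. Notation, assumptions and the prior

We write $a_n\ll b_n$ if $a_n/b_n\to0$, and $a_n\lesssim b_n$ if $a_n/b_n$ is bounded. Weak convergence is denoted by $\rightsquigarrow$, and the standard normal distribution function by $\Phi$. Let $s_\pm=\max(\pm s,0)$.

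Fix integers $1\le k_0\le k$. For an open interval $I$, let $\mathcal C(I)$ be the set of locally integrable functions $h$ whose $k$th distributional derivative is a nonnegative measure $\mu_h$. We use the version of $h$ for which $h^{(k-1)}$ is nondecreasing and left-continuous and the lower derivatives are continuous. The support of $\mu_h$ is denoted by $S(h)$, and its points are called knots. The parameter space is the closed convex cone
$$
\mathcal F=\{f\in\mathbb L_2(0,1): f^{(i)}\ge0\text{ for }k_0\le i\le k\},
$$
where derivatives are understood as distributions. If $k_0=1$, it consists of increasing functions. The data are $D_n=\{(X_i,Y_i):i\le n\}$, with true distribution $P_0$.

**Assumption D.** We have $Y_i=f_0(X_i)+\varepsilon_i$, where $f_0\in\mathcal F$ is bounded. The $X_i$ are i.i.d. with a positive continuous density $g$ on $[0,1]$. The $\varepsilon_i$ are i.i.d. and independent of the predictors, with mean $0$ and variance $\sigma_0^2\in(0,\infty)$.

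**Assumption L.** At the point $x_0\in(0,1)$, there are $\alpha,b,\kappa>0$ such that
$$
f_0^{(k-1)}(x_0+s)-f_0^{(k-1)}(x_0)=b\,(s_+^\alpha-\kappa s_-^\alpha)+o(|s|^\alpha),\qquad s\to0 .
$$

The *regular case* $\alpha=\kappa=1$ means that $f_0^{(k)}(x_0)$ exists and is positive. More generally, Assumption L holds with $\kappa=1$ whenever $f_0$ is smooth near $x_0$ and has a nonzero derivative of some order at least $k$ at $x_0$.

Put $\beta=k-1+\alpha$. Let $p$ be the function with $p^{(k-1)}(t)=t_+^\alpha-\kappa t_-^\alpha$ whose lower derivatives vanish at $0$. Then $p(Rt)=R^\beta p(t)$ for $R>0$, and $S(p)=\mathbb R$. If $q_0$ is the Taylor polynomial of $f_0$ of degree $k-1$ at $x_0$, integration gives
$$
f_0(x_0+s)=q_0(x_0+s)+b\,p(s)+o(|s|^\beta).\tag{2.1}
$$
The local scales in the horizontal and vertical directions are
$$
r_n=\Big(\frac{\sigma_0^2}{n\,g(x_0)\,b^2}\Big)^{1/(2\beta+1)},\qquad \omega_n=b\,r_n^\beta .
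$$
They satisfy $ng(x_0)r_n\omega_n^2=\sigma_0^2$.

The prior is that of [8]. Let $I_j=((j-1)/J,j/J]$ and $f=\sum_{j=1}^J\theta_j\mathbb 1_{I_j}$. Given $\sigma$, the $\theta_j$ are independent $\mathrm N(\zeta_j,\sigma^2\lambda_j^2)$. The $\zeta_j$ are uniformly bounded and the $\lambda_j$ are bounded away from zero. The number of steps $J=J_n$ is deterministic.

**Assumption J.** We have $r_n^{-1}\ll J\ll n\omega_n$ if $k=1$, and $\omega_n^{-1}\ll J\ll n\omega_n$ if $k\ge2$.

In either case $Jr_n\to\infty$. In the regular case the range is $n^{k/(2k+1)}\ll J\ll n^{(k+1)/(2k+1)}$, which for $k=1$ is the range in [8]. The single choice $J=\lceil\sqrt n\rceil$ satisfies Assumption J for all $\alpha>0$ when $k\ge2$, and for all $\alpha>1/2$ when $k=1$.

Let $N_j$ be the number of predictors in $I_j$, let $\bar Y_j$ be the mean of their responses, and put $s_j=N_j/(N_j+\lambda_j^{-2})$. Under the Gaussian working likelihood, a posterior sample is
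$$
\theta_j=s_j\bar Y_j+(1-s_j)\zeta_j+\sigma(s_j/N_j)^{1/2}\xi_j,\tag{2.2}
$$
where the $\xi_j$ are standard normal and independent of each other and of $(D_n,\sigma)$. For $\sigma^2$ we either use an inverse-gamma prior with fixed parameters or plug in the marginal maximum likelihood estimator
$$
\hat\sigma_n^2=\frac1n\sum_{j}\sum_{X_i\in I_j}(Y_i-\bar Y_j)^2+\frac1n\sum_jN_j(1-s_j)(\bar Y_j-\zeta_j)^2 .\tag{2.3}
$$

Let $\hat g_n=\sum_j(JN_j/n)\mathbb 1_{I_j}$ be the histogram of the predictors. For a posterior sample $f$, let $f^*$ minimize $\int(f-h)^2\hat g_n$ over $h\in\mathcal F$. The minimizer exists and is unique when all $N_j>0$. On the remaining event, whose probability tends to zero, set $f^*=0$. The conditional law of $f^*$ given $D_n$ is the *projection-posterior*.

For $k=1$, averaging $h$ over each $I_j$ preserves monotonicity and does not increase the criterion. Thus $f^*$ is the weighted isotonic regression of $(\theta_j)$, exactly as in [8].

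## 3. Coverage of pointwise credible intervals

We first describe the limit of the projection map. Let $\mathbb B$ be the separable Banach space of continuous functions $w$ on $\mathbb R$ with $w(0)=0$ and $w(t)=o(|t|^{\beta+1})$ as $|t|\to\infty$. Its norm is $\sup_t|w(t)|/(1+|t|)^{\beta+1}$. It contains almost all paths of a two-sided Brownian motion. For $R>0$, put
$$
\|v\|_R^2=R^{-2\beta-1}\int_{-R}^Rv^2 .
$$

Let $w$ be continuous and let $\rho$ be bounded and measurable on an open interval $I\ni0$. We say that $h\in\mathcal C(I)$ *solves* $(w,\rho)$ on $I$ if there is a continuous function $E$ such that
$$
(-1)^kE^{(k)}=\rho\,(h-p)-w',\qquad E\ge0,\qquad E=0\text{ on }S(h).\tag{3.1}
$$
The equation holds in the sense of distributions. These are the optimality conditions for a projection with weight $\rho$, signal $p$ and integrated noise $w$; see Lemma A.2.

**Proposition 3.1.** *For every $w\in\mathbb B$, exactly one function $h=T(w)$ solves $(w,1)$ on $\mathbb R$ and satisfies $\|h-p\|_R\to0$ as $R\to\infty$. The map $T$ is continuous from $\mathbb B$ to $\mathbb L_2(-K,K)$ for every $K$.*

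For $k=1$, $T(w)$ is the slope of the greatest convex minorant of $w(t)+\int_0^tp$. For $k=2$ and Brownian $w$, it is the second derivative of an invelope in the sense of [15].

Fix $l\in\{0,\dots,k-1\}$ and write $\chi(w)=T(w)^{(l)}(0)$. Let $W_1$ and $W_2$ be independent standard two-sided Brownian motions.

**Theorem 3.2.** *Under Assumptions D, L and J, for every $z\in\mathbb R$,*
$$
\Pi\Big(\frac{r_n^l}{\omega_n}\big(f^{*(l)}(x_0)-f_0^{(l)}(x_0)\big)\le z\,\Big|\,D_n\Big)\rightsquigarrow \mathrm P\big(\chi(W_1+W_2)\le z\mid W_1\big).
$$

The constants $b$, $g(x_0)$ and $\sigma_0$ enter only through the scale factor, which disappears at $z=0$. Define
$$
Z=\mathrm P\big(\chi(W_1+W_2)\le0\mid W_1\big),\qquad A(u)=\mathrm P(Z\le u).
$$
The function $A$ depends only on $(k,l,\alpha,\kappa)$. Let
$$
Q_n(u)=\inf\{z:\Pi(f^{*(l)}(x_0)\le z\mid D_n)\ge u\}
$$
be the $u$-quantile of the projection-posterior. The following is our main result.

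**Theorem 3.3.** *Let $0\le l<k$, and let Assumptions D, L and J hold. Then, uniformly in $0<u<v<1$,*
$$
P_0\big(Q_n(u)\le f_0^{(l)}(x_0)\le Q_n(v)\big)\to A(v)-A(u).
$$
*For fixed $u$ and $v$, the length of the interval is $O_{P_0}(n^{-(\beta-l)/(2\beta+1)})$.*

In the regular case with $k=1$, the switch relation and Brownian scaling identify the law of $Z$ with the Bayes–Chernoff distribution of [8]. Theorems 3.2 and 3.3 then reduce to Theorems 3.3 and 3.4 of that paper, with finite variance in place of sub-Gaussian tails.

To use Theorem 3.3, we need to know that $A$ can be inverted and how it compares with the identity.

**Proposition 3.4.** *For all $0\le l<k$ and $\alpha,\kappa>0$, the following hold.*

(a) *$A$ is a continuous, strictly increasing map of $[0,1]$ onto itself.*

(b) *For $0<u<v<1$,*
$$
\Phi^{-1}(A(v))-\Phi^{-1}(A(u))\ge\Phi^{-1}(v)-\Phi^{-1}(u).
$$

(c) *If $\kappa=1$ and $k-l$ is odd, then $A(1-u)=1-A(u)$ for all $u$, and $A(u)\ge u$ for $u\ge1/2$.*

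The next corollary follows directly from these two results.

**Corollary 3.5.** *Let Assumptions D, L and J hold, and let $0<\gamma<1$.*

(a) *The interval $[Q_n(A^{-1}(\gamma/2)),\,Q_n(A^{-1}(1-\gamma/2))]$ covers $f_0^{(l)}(x_0)$ with probability tending to $1-\gamma$.*

(b) *If $\kappa=1$ and $k-l$ is odd, the coverage of $[Q_n(\gamma/2),Q_n(1-\gamma/2)]$ tends to*
$$
2A(1-\gamma/2)-1\ge1-\gamma .
$$

Part (a) requires $\alpha$ and $\kappa$ to be specified. In the regular case, it gives exact asymptotic coverage with length $O_{P_0}(n^{-(k-l)/(2k+1)})$, and no derivative has to be estimated. For an increasing function that is also known to be convex, with $f_0''(x_0)>0$, the bound on the length of the interval for $f_0(x_0)$ improves from $n^{-1/3}$ to $n^{-2/5}$. We do not tabulate $A$ here.

Part (b) needs no table. With $J=\lceil\sqrt n\rceil$, one procedure is valid for every $\alpha>0$ if $k\ge2$, and for every $\alpha>1/2$ if $k=1$. Its length adapts to $\alpha$ as in Theorem 3.3. In the regular case with $k=1$, the inequality in (b) is the one observed numerically in [8].

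When $k-l$ is even or $\kappa\ne1$, we do not claim that the unadjusted interval is conservative. A single constant then suffices for a conservative adjustment. By Proposition 3.4(b), the levels $\Phi(a\pm\Phi^{-1}(1-\gamma/2))$, with $a=\Phi^{-1}(A^{-1}(1/2))$, give limiting coverage at least $1-\gamma$.

## 4. Proofs

Write $\mathcal Iv(t)=\int_0^tv$. The Cameron–Martin space of two-sided Brownian motion is $\mathbb H=\{\mathcal I\phi:\phi\in\mathbb L_2(\mathbb R)\}$, with norm $|\mathcal I\phi|_{\mathbb H}=\|\phi\|_{\mathbb L_2}$. It is dense in $\mathbb B$, so Brownian motion charges every nonempty open subset of $\mathbb B$. We refer to [4] for this and other standard facts on Gaussian measures. Local convergence of functions in $\mathcal C(I)$ means convergence in $\mathbb L_2$ on compact subintervals.

Section 4.1 derives the two theorems from the results of Sections 4.2–4.4. Those sections concern only the limit problem and do not use Section 4.1.

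### 4.1. The posterior limit and the coverage

**Proof of Theorem 3.2.** By Lemma A.3, almost every design sequence satisfies $\sup|\hat g_n-g|\to0$. We condition on such a sequence. The unconditional conclusion will follow by dominated convergence. Probabilities refer to the joint law of the errors and the posterior samples.

Let $m_j$ and $\bar\varepsilon_j$ be the averages of $f_0(X_i)$ and $\varepsilon_i$ over $X_i\in I_j$. Since $1-s_j\lesssim J/n$, (2.2) gives
$$
\theta_j=\tilde m_j+s_j\bar\varepsilon_j+\sigma(s_j/N_j)^{1/2}\xi_j,\qquad \max_j|\tilde m_j-m_j|\lesssim J/n,\tag{4.1}
$$
with nonrandom $\tilde m_j$. Let $o_j$ be the oscillation of $f_0$ on $I_j$. A projection is nonexpansive and fixes $f_0$, so
$$
\int(f^*-f_0)^2\hat g_n\le\int(f-f_0)^2\hat g_n\lesssim\frac1J\sum_jo_j^2+\frac{J^2}{n^2}+\frac1n\sum_j\big(N_j\bar\varepsilon_j^2+\sigma^2\xi_j^2\big).
$$
The right side tends to zero in probability, by Lemma A.3 and because $J\ll n$. We can therefore choose powers of two $R_n\to\infty$ such that $\tau_n=R_nr_n$ tends to zero slowly enough that
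$$
\|f^*-f_0\|_{\mathbb L_2}=o_P(\tau_n^{\beta+1/2}).\tag{4.2}
$$

For $|t|\le R_n$, define
$$
h_n(t)=\frac{(f^*-q_0)(x_0+r_nt)}{\omega_n},\qquad y_n(t)=\frac{(f-q_0)(x_0+r_nt)}{\omega_n},\qquad \rho_n(t)=\frac{\hat g_n(x_0+r_nt)}{g(x_0)} .
$$
Put $w_n=\mathcal I[\rho_n(y_n-p)]$ on $[-R_n,R_n]$, and extend it by constants to an element of $\mathbb B$. By Lemma A.2 and a change of variable, $h_n$ solves $(w_n,\rho_n)$ on $(-R_n,R_n)$. Moreover, $\sup|\rho_n-1|\to0$. By (2.1) and (4.2), $\|h_n-p\|_{R_n}\to0$ in probability.

We claim that
$$
\|h_n-T(w_n)\|_{\mathbb L_2(-1,1)}\to0\quad\text{in probability.}\tag{4.3}
$$
The sequence $w_n$ is tight in $\mathbb B$ by Lemma 4.1. If (4.3) failed, there would be a compact set $\mathcal K\subset\mathbb B$, a number $\epsilon>0$ and, along a subsequence, outcomes for which $w_n\in\mathcal K$, $\|h_n-p\|_{R_n}\le\epsilon_0$ and the norm in (4.3) exceeds $\epsilon$. Here $\epsilon_0$ is the constant of Lemma 4.2. Along a further subsequence, $w_n\to w$. Lemma 4.5 and the continuity of $T$ then show that both $h_n$ and $T(w_n)$ converge locally to $T(w)$, which is a contradiction.

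The normalized error in the theorem is $H_n=h_n^{(l)}(0)$. Take $M$ posterior samples that are independent given $D_n$, and index them by superscripts. By Lemma A.1, the functional $h\mapsto h^{(l)}(0)$ on $\mathcal C(-1,1)\cap\mathbb L_2(-1,1)$ is continuous at every $h$ with $0\notin S(h)$. By Lemma 4.6, $T(W_1+W_2)$ has this property almost surely. Thus (4.3), Lemma 4.1 and the continuous mapping theorem give
$$
(H_n^1,\dots,H_n^M)\rightsquigarrow\big(\chi(W_1+W_2^1),\dots,\chi(W_1+W_2^M)\big).\tag{4.4}
$$
The marginal laws of the limit have no atoms, again by Lemma 4.6. Hence
$$
\mathrm E\big[\Pi(H_n\le z\mid D_n)^M\big]=\mathrm P\Big(\max_{i\le M}H_n^i\le z\Big)\to\mathrm E\big[\mathrm P(\chi(W_1+W_2)\le z\mid W_1)^M\big].
$$
For variables in $[0,1]$, convergence of all moments implies weak convergence. $\square$

**Lemma 4.1.** *In the setting of the preceding proof,*
$$
(w_n^1,\dots,w_n^M)\rightsquigarrow(W_1+W_2^1,\dots,W_1+W_2^M)\quad\text{in }\mathbb B^M,
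$$
*where $W_1,W_2^1,\dots,W_2^M$ are independent standard two-sided Brownian motions.*

**Proof.** The three terms of (4.1) give a decomposition $w_n=B_n+U_n+(\sigma/\sigma_0)V_n$, in which $B_n$ is nonrandom. If $x=x_0+r_nt\in I_j$ and $|t|<R_n$, then
$$
B_n'(t)=\rho_n(t)\Big\{\frac{\tilde m_j-q_0(x)}{\omega_n}-p(t)\Big\}.
$$
The number $m_j$ is an average of values $f_0(x')$ with $x'=x_0+r_nt'$ and $|t'-t|\le(Jr_n)^{-1}\to0$. Since $\tau_n\to0$, (2.1) gives, uniformly,
$$
\frac{f_0(x')-q_0(x)}{\omega_n}-p(t)=\frac{q_0(x')-q_0(x)}{\omega_n}+\{p(t')-p(t)\}+o(1)|t'|^\beta .
$$
The first term on the right vanishes if $k=1$, and is $O((J\omega_n)^{-1})=o(1)$ if $k\ge2$. The second is $o(1)(1+|t|)^\beta$, because $p$ is continuous and homogeneous. Also $|\tilde m_j-m_j|/\omega_n\lesssim J/(n\omega_n)\to0$. Therefore $B_n\to0$ in $\mathbb B$.

The processes $U_n$ and $V_n$ are polygonal. Over a rescaled bin, which has length $(Jr_n)^{-1}$, their increments are
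$$
s_j\Big(\frac{N_j}{ng(x_0)r_n}\Big)^{1/2}\frac{\sqrt{N_j}\,\bar\varepsilon_j}{\sigma_0}\qquad\text{and}\qquad\Big(\frac{s_jN_j}{ng(x_0)r_n}\Big)^{1/2}\xi_j .
$$
All these increments are independent and centered, with variances $(1+o(1))(Jr_n)^{-1}$ uniformly. The squares of normalized sums of i.i.d. centered variables with finite variance are uniformly integrable. Hence the Lindeberg condition holds on each compact interval. The bin containing $x_0$ is negligible. The invariance principle for triangular arrays under the Lindeberg condition [20] shows that $U_n$ and $V_n$ converge weakly to standard two-sided Brownian motions, for the topology of uniform convergence on compact sets.

Doob's inequality gives $\mathrm E\sup_{|t|\le R}U_n(t)^2\lesssim R$ for $R\ge1$. Summing over dyadic ranges,
$$
\mathrm E\sup_{|t|\ge K}\frac{U_n(t)^2}{(1+|t|)^{2\beta+2}}\lesssim K^{-2\beta-1}\qquad(K\ge1),
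$$
uniformly in $n$. The same bound holds for $V_n$, so both processes converge in $\mathbb B$.

For $M$ samples, $B_n$ and $U_n$ are common, while $U_n,V_n^1,\dots,V_n^M$ are independent. Each sampled value of $\sigma$ tends to $\sigma_0$ in probability by Lemma A.3. Slutsky's theorem completes the proof. $\square$

**Proof of Theorem 3.3.** Put $c=f_0^{(l)}(x_0)$, $Z_n=\Pi(H_n\le0\mid D_n)$ and $Z_n^-=\Pi(H_n<0\mid D_n)$. By (4.4) and Lemma 4.6,
$$
\mathrm E(Z_n-Z_n^-)=\mathrm P(H_n=0)\to0 .
$$
So both $Z_n$ and $Z_n^-$ converge weakly to $Z$. The coverage equals $P_0(Q_n(u)\le c)-P_0(Q_n(v)<c)$, and
$$
\{Q_n(u)\le c\}=\{Z_n\ge u\},\qquad \{Z_n^->v\}\subset\{Q_n(v)<c\}\subset\{Z_n^-\ge v\}.
$$
Since $A$ is continuous by Proposition 3.4(a), Pólya's theorem gives the uniform convergence.

For the length, Markov's inequality gives
$$
P_0\big(|Q_n(u)-c|>K\omega_nr_n^{-l}\big)\le\frac{\mathrm P(|H_n|>K)}{\min(u,1-u)} .
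$$
The sequence $H_n$ is tight by (4.4), and $\omega_nr_n^{-l}$ is a constant multiple of $n^{-(\beta-l)/(2\beta+1)}$. $\square$

### 4.2. The limiting projection

The arguments of this section are deterministic. Conditions (3.1) are preserved when $h,w,\rho,E$ are replaced by
$$
R^{-\beta}h(R\,\cdot),\quad R^{-\beta-1}w(R\,\cdot),\quad \rho(R\,\cdot),\quad R^{-\beta-k}E(R\,\cdot).\tag{4.5}
$$
This replacement turns $\|h-p\|_R$ into $\|h-p\|_1$.

The first lemma is the key estimate. A function close to $p$ must have many knots, and many knots force two solutions to be close to each other.

**Lemma 4.2.** *There is $\epsilon_0>0$ such that the following hold for all $R>0$.*

(a) *If $h\in\mathcal C(-R,R)$ and $\|h-p\|_R\le\epsilon_0$, then $h$ has at least $k$ knots in each of $(-R,-R/2)$ and $(R/2,R)$.*

(b) *If $h_1$ and $h_2$ both solve $(w,1)$ on $(-R,R)$ and $\|h_i-p\|_R\le\epsilon_0$ for $i=1,2$, then*
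$$
\|h_1-h_2\|_{R/2}\le\tfrac12\|h_1-h_2\|_R .
$$

**Proof.** By (4.5), we may take $R=1$. Divide $(-1,1)$ into $N\ge4$ equal blocks, where $N$ is chosen below, and divide each block into $k$ equal open cells. On no cell is $p$ a polynomial of degree below $k$. Choose $\epsilon_0>0$ smaller than the $\mathbb L_2$-distance from $p$ to these polynomials on each of the cells. Then $\|h-p\|_1\le\epsilon_0$ forces $h$ to have a knot in every cell. This proves (a).

For (b), let $E_1,E_2$ be the functions in (3.1), and put $v=h_1-h_2$ and $D=E_1-E_2$. The noise cancels, leaving
$$
(-1)^kD^{(k)}=v,\qquad D\le0\text{ on }S(h_1),\qquad D\ge0\text{ on }S(h_2).\tag{4.6}
$$
Thus $D$ vanishes somewhere in every cell, and so has $k$ distinct zeros in every block. By Rolle's theorem, each of $D,\dots,D^{(k-1)}$ has a zero in every block.

An absolutely continuous function $u$ with a zero in an interval $K$ satisfies $\|u\|_{\mathbb L_2(K)}\le|K|\,\|u'\|_{\mathbb L_2(K)}$. Applying this repeatedly and summing over the blocks, we get
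$$
\|D^{(i)}\|_{\mathbb L_2(-1,1)}\le\frac2N\,\|v\|_{\mathbb L_2(-1,1)},\qquad 0\le i<k.\tag{4.7}
$$

Fix $\vartheta\in C_c^\infty(-1,1)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-1/2,1/2]$. The identity
$$
\int\phi\,d(\mu_{h_1}-\mu_{h_2})=(-1)^k\int\phi^{(k)}v
$$
extends from test functions to $\phi=\vartheta D$ by mollification. For this $\phi$, the left side is nonpositive by (4.6). Leibniz's rule and (4.7) therefore give
$$
\int\vartheta v^2\le\sum_{i<k}\binom ki\int\big|\vartheta^{(k-i)}D^{(i)}v\big|\le\frac CN\int_{-1}^1v^2,
$$
where $C$ depends only on $k$ and $\vartheta$. Choosing $N$ with $C/N\le2^{-2\beta-3}$ proves (b). $\square$

**Lemma 4.3.** *Let $h_m$ solve $(w_m,\rho_m)$ on intervals that eventually contain every compact subset of $I$. Suppose that $h_m\to h$ locally on $I$, and that $w_m\to w$ and $\rho_m\to1$ locally uniformly. If $h$ has at least $k$ knots, then $h$ solves $(w,1)$ on $I$.*

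**Proof.** By (3.1),
$$
(-1)^kE_m=\mathcal I^k[\rho_m(h_m-p)]-\mathcal I^{k-1}w_m+q_m,\tag{4.8}
$$
where $q_m$ is a polynomial of degree below $k$. The first two terms converge locally uniformly. By Lemma A.1, every knot of $h$ is a limit of knots of $h_m$, and $E_m$ vanishes at these points. Lagrange interpolation at $k$ such sequences, with distinct limits, shows that $q_m$ converges. Hence $E_m$ converges locally uniformly to a function $E$. This function satisfies the equation in (3.1) with $\rho=1$, is nonnegative, and vanishes on $S(h)$. $\square$

**Lemma 4.4.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. If $h$ solves $(w,\rho)$ on $(-R,R)$ and*
$$
\|h-p\|_R\le\epsilon_0,\qquad \sup_{|t|<R}|w(t)|\le\delta R^{\beta+1},\qquad \sup_{|t|<R}|\rho(t)-1|\le\delta,
$$
*then $\|h-p\|_{R/2}\le\frac12\|h-p\|_R+\epsilon$.*

**Proof.** Take $R=1$, and suppose that $h_m$ are counterexamples with $\delta=1/m$. By Lemma A.1, a subsequence converges locally on $(-1,1)$ to some $h$. Along it,
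$$
\|h-p\|_1\le\liminf\|h_m-p\|_1\le\epsilon_0,\qquad \|h-p\|_{1/2}\ge\tfrac12\|h-p\|_1+\epsilon .
$$
By Lemmas 4.2(a) and 4.3, $h$ solves $(0,1)$. So does $p$, with $E=0$. This contradicts Lemma 4.2(b). $\square$

**Lemma 4.5.** *Let $w_m\to w$ in $\mathbb B$, and let $R_m\to\infty$ be powers of two. Suppose that $h_m$ solves $(w_m,\rho_m)$ on $(-R_m,R_m)$, that $\|h_m-p\|_{R_m}\le\epsilon_0$, and that $\sup|\rho_m-1|\to0$. Then $h_m\to T(w)$ locally.*

**Proof of Lemma 4.5 and Proposition 3.1.** Suppose first that $h_1$ and $h_2$ both have the properties required of $T(w)$. For large $R$, Lemma 4.2(b) gives
$$
\|h_1-h_2\|_R\le2^{-i}\|h_1-h_2\|_{2^iR}\to0\qquad(i\to\infty).
$$
This proves uniqueness.

Now consider a sequence as in Lemma 4.5. Let $\delta$ correspond to $\epsilon=\epsilon_0/2$ in Lemma 4.4. Since $w_m\to w$ in $\mathbb B$, there is $K$ such that $\sup_{|t|<R}|w_m(t)|\le\delta R^{\beta+1}$ for all $R\ge K$ and all large $m$. Downward induction from $R_m$ yields $\|h_m-p\|_R\le\epsilon_0$ for all powers of two $R\in[K,R_m]$.

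By Lemma A.1, every subsequence has a further subsequence that converges locally on $\mathbb R$. Its limit $h$ obeys the same bound, and it solves $(w,1)$ by Lemmas 4.2(a) and 4.3. Let $L\le\epsilon_0$ be the upper limit of $\|h-p\|_R$ along powers of two. Since $w\in\mathbb B$, Lemma 4.4 gives $L\le L/2+\epsilon$ for every $\epsilon>0$. Hence $L=0$, and so $\|h-p\|_R\to0$ along all real $R$. By uniqueness, the whole sequence converges to $h=T(w)$.

For existence, it remains to exhibit such a sequence for a given $w\in\mathbb B$. Take $w_m\in\mathbb H$ with $w_m\to w$, and take powers of two $R_m\ge m$ with $\|w_m'\|_{R_m}\le\epsilon_0$. Let $h_m$ be the $\mathbb L_2(-R_m,R_m)$-projection of $p+w_m'$ on the cone $\{h:h^{(k)}\ge0\}$. It solves $(w_m,1)$ by Lemma A.2. Since $p$ lies in the cone, $\|h_m-p\|_{R_m}\le\|w_m'\|_{R_m}\le\epsilon_0$.

Finally, continuity follows by applying Lemma 4.5 to $h_m=T(w_m)$, with $R_m$ large enough. $\square$

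We record one consequence of this construction. For $\phi\in C_c^\infty(\mathbb R)$ and $w\in\mathbb B$, the functions $h_1=T(w+\mathcal I\phi)$ and $h_2=T(w)$ satisfy
$$
\int_{\mathbb R}(h_1-h_2)^2\le\int_{\mathbb R}\phi\,(h_1-h_2).\tag{4.9}
$$
To see this, use the approximations $w_m+\mathcal I\phi$ and $w_m$ with the same $R_m$. Their projections satisfy (4.9) on $(-R_m,R_m)$, because a projection $P$ on a closed convex set obeys $\|Px-Py\|^2\le\langle x-y,Px-Py\rangle$. The inequality passes to the local limit.

### 4.3. Absence of atoms

**Lemma 4.6.** *Let $W$ be a positive multiple of a standard two-sided Brownian motion. Then $0\notin S(T(W))$ almost surely, and $\mathrm P(\chi(W)=z)=0$ for every $z$.*

**Proof.** We use two observations. The first is that a Borel subset of $\mathbb B$ is null for $W$ if, for some nonzero $\eta\in\mathbb H$, it meets every line with direction $\eta$ in at most one point. This follows from Fubini's theorem, since $W$ is the sum of a normal multiple of $\eta$ and an independent remainder. The sets to which we apply it are Borel by Proposition 3.1 and Lemma A.1.

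For the second, let $\phi,h_1,h_2$ be as in (4.9), with corresponding functions $E_1,E_2$ in (3.1). Then
$$
\int\phi\,(h_1-h_2)=0\quad\Longrightarrow\quad \Delta=E_2-E_1\in C_c^\infty(\mathbb R)\ \text{ and }\ (-1)^k\Delta^{(k)}=\phi.\tag{4.10}
$$
Indeed, (4.9) gives $h_1=h_2$, and the equation for $\Delta$ follows from (3.1). Near each of $\pm\infty$, $\Delta$ is a polynomial. It vanishes at the common knots, which are unbounded in both directions by Lemma 4.2(a). So it has compact support.

*Step 1: a knot at zero when $k=1$, or a nonisolated knot at zero when $k\ge2$.* Let $h=T(W)$ have such a knot. The function $E$ is of class $C^{k-1}$. Rolle's theorem and continuity give $E(0)=\dots=E^{(k-1)}(0)=0$. The polynomial in the representation (4.8) of $E$ therefore vanishes. Since $h$ is locally bounded,
$$
0\le E(t)=(-1)^{k+1}\mathcal I^{k-1}W(t)+O(t^k),\qquad t\downarrow0 .
$$
Thus $G_t=(-1)^{k+1}t^{-k}\mathcal I^{k-1}W(t)$ stays bounded below as $t\downarrow0$. However, $G_t$ is centered normal with variance proportional to $1/t$. By Fatou's lemma, $\liminf_{t\downarrow0}G_t=-\infty$ with probability at least $1/2$. By Blumenthal's zero-one law, this probability is one. So such a knot has probability zero.

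*Step 2: an isolated knot at zero when $k\ge2$.* Fix $\epsilon>0$, and consider the set of $w$ with $S(T(w))\cap(-\epsilon,\epsilon)=\{0\}$. Choose $\psi\in C_c^\infty(-\epsilon,\epsilon)$ with $\psi(0)=0$ and $\psi'(0)=1$, and put $\phi=(-1)^k\psi^{(k)}$.

Suppose that $w$ and $w+s\mathcal I\phi$ both lie in this set, with $s\ne0$, and let $h_2$ and $h_1$ be their images under $T$. Then
$$
\int\phi\,(h_1-h_2)=\int\psi\,d(\mu_{h_1}-\mu_{h_2})=0 .
$$
By (4.10) applied to $s\phi$, we get $E_2-E_1=s\psi$. But $E_1$ and $E_2$ are nonnegative $C^1$ functions vanishing at $0$, so $E_1'(0)=E_2'(0)=0$. This contradicts $\psi'(0)=1$. The set is therefore null. Taking a union over rational $\epsilon$ proves the first assertion.

*Step 3: the value at zero.* Consider the set of $w$ for which $T(w)$ has no knot in $(-\epsilon,\epsilon)$ and $\chi(w)=z$. Choose $\phi\in C_c^\infty(-\epsilon,\epsilon)$ such that $\int\phi q=q^{(l)}(0)$ for all polynomials $q$ of degree below $k$.

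If $w$ and $w+s\mathcal I\phi$ both lie in this set, with $s\neq0$, then $\int\phi(h_1-h_2)=z-z=0$. By (4.10), $\phi$ is the $k$th derivative of a compactly supported function, so $\int t^l\phi(t)\,dt=0$. By the choice of $\phi$, this integral equals $l!$, a contradiction. The set is therefore null. A union over rational $\epsilon$, together with the first assertion, completes the proof. $\square$

### 4.4. The coverage function

**Proof of Proposition 3.4.** Let $F(w)=\mathrm P(\chi(w+W_2)\le0)$, so that $Z=F(W_1)$.

*Nondegeneracy.* Put $e(t)=t^{l+1}/(l+1)!$. Since $l<\beta$, we have $e\in\mathbb B$, and uniqueness gives $T(w+se)(t)=T(w)(t)+st^l/l!$. Hence
$$
F(se)=\mathrm P(\chi(W_2)\le-s),
$$
which tends to $0$ as $s\to\infty$ and to $1$ as $s\to-\infty$. By Lemmas 4.6 and A.1, $\chi$ is almost surely continuous and nonzero at $se+W_2$. So $F$ is continuous at $se$, by dominated convergence. As $W_1$ charges every nonempty open set,
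$$
0<A(u)<1\qquad\text{for }0<u<1.\tag{4.11}
$$

*Continuity.* Let $(\eta_i)$ be an orthonormal basis of $\mathbb H$. Put $\xi_i=\int\eta_i'\,dW_1$ and $W_1^{(m)}=W_1-\sum_{i\le m}\xi_i\eta_i$. Then $W_1^{(m)}$ is independent of $(\xi_1,\dots,\xi_m)$. By the Cameron–Martin formula, $x\mapsto F(w+\sum_{i\le m}x_i\eta_i)$ is real analytic on $\mathbb R^m$ for every $w$. Each of its level sets is therefore either Lebesgue null or all of $\mathbb R^m$.

It follows that, for $u\in[0,1]$, the event $\{Z=u\}$ agrees almost surely with an event determined by $W_1^{(m)}$. It is thus independent of $(\xi_1,\dots,\xi_m)$ for every $m$. Since the $\xi_i$ determine $W_1$, the event has probability $0$ or $1$. The value $1$ is excluded by (4.11). So $A$ is continuous and $A(0)=0$.

*Proof of* (b). For $\eta\in\mathbb H$, the Neyman–Pearson lemma, applied to the laws of $w+W_2$ and $w+\eta+W_2$, gives
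$$
F(w+\eta)\le\Phi\big(\Phi^{-1}(F(w))+|\eta|_{\mathbb H}\big).
$$
Let $\mathbb K$ be the unit ball of $\mathbb H$, and put $t=\Phi^{-1}(v)-\Phi^{-1}(u)$. The last inequality shows that
$$
\{F\le u\}+t\mathbb K\subset\{F\le v\}.
$$
The Gaussian isoperimetric inequality [5, 22] states that, for a Borel set $C\subset\mathbb B$, the inner probability of $\{W_1\in C+t\mathbb K\}$ is at least $\Phi(\Phi^{-1}(\mathrm P(W_1\in C))+t)$. Taking $C=\{F\le u\}$ proves (b). Together with (4.11), it shows that $A$ is strictly increasing, which completes (a).

*Proof of* (c). If $\kappa=1$, then $p(t)=(-1)^kp(-t)$. Put $\check w(t)=(-1)^{k+1}w(-t)$. If $(h,E)$ satisfies (3.1) for $(w,1)$, then $\big((-1)^kh(-\,\cdot),E(-\,\cdot)\big)$ satisfies it for $(\check w,1)$. By uniqueness,
$$
\chi(\check w)=(-1)^{k-l}\chi(w)\qquad\text{whenever }0\notin S(T(w)).
$$
The map $w\mapsto\check w$ is linear and preserves the law of Brownian motion. For odd $k-l$, Lemma 4.6 therefore gives $F(\check W_1)=1-F(W_1)$ almost surely. Hence $Z$ and $1-Z$ have the same law, and $A(1/2)=1/2$. Applying (b) with the lower level equal to $1/2$ gives $A(u)\ge u$ for $u\ge1/2$. $\square$

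## Appendix

Write $\psi_s(t)=(t-s)_+^{k-1}/(k-1)!$, which is understood as $\mathbb 1\{t>s\}$ when $k=1$.

**Lemma A.1.** *Let $h_m\in\mathcal C(I_m)$, where the $I_m$ eventually contain each compact subset of $I$.*

(a) *If $(h_m)$ is bounded in $\mathbb L_2$ on each compact subinterval of $I$, a subsequence converges locally to some $h\in\mathcal C(I)$.*

(b) *If $h_m\to h$ locally, then $\mu_{h_m}\to\mu_h$ vaguely, and every knot of $h$ is a limit of knots of $h_m$. Moreover, $h_m^{(i)}(t)\to h^{(i)}(t)$ for $i<k$ and $t\notin S(h)$.*

**Proof.** For test functions $\phi$, we have $\int\phi\,d\mu_{h_m}=(-1)^k\int\phi^{(k)}h_m$. This gives local boundedness of the measures in (a). In (b), it gives vague convergence and hence the statement on knots.

On a compact interval $[a,c]\subset I$, write $h_m=q_m+\int_{[a,c]}\psi_s\,\mu_{h_m}(ds)$, where $q_m$ is a polynomial of degree below $k$. The integral is uniformly bounded, so the $q_m$ are bounded too. Along a subsequence, the polynomials converge and the restricted measures converge weakly. Then $h_m^{(i)}(t)$, $i<k$, converges boundedly at every $t\in(a,c)$ that is not an atom of the limit measure. A diagonal argument gives (a), and a subsequence argument gives the last statement of (b). $\square$

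The functional $h\mapsto h^{(i)}(0)$ is Borel measurable, since it is a pointwise limit of continuous functionals obtained by mollifying from the left.

**Lemma A.2.** *Let $I$ be a bounded open interval, let $y\in\mathbb L_2(I)$, and let $\rho$ be measurable and bounded away from $0$ and $\infty$. Let $h$ be the projection of $y$ in $\mathbb L_2(\rho\,dt)$ on the cone $\{h:h^{(i)}\ge0,\ k_0\le i\le k\}$. Then*
$$
E(s)=\int_I\psi_s\,(h-y)\rho
$$
*is continuous and nonnegative, vanishes on $S(h)$, and satisfies $(-1)^kE^{(k)}=\rho(h-y)$.*

**Proof.** Continuity and the equation follow from the definition of $E$. Since $h+\psi_s$ belongs to the cone, the variational inequality for the projection gives $E(s)\ge0$.

For a compact $K\subset I$, put $\psi=\int_K\psi_s\,\mu_h(ds)$. The function $h-\psi$ has a nonnegative $k$th derivative, and it equals $h$ to the left of $K$. By downward induction, each of its derivatives of order $i$, $k_0\le i<k$, is nondecreasing and is nonnegative near the left endpoint. So $h-\psi$ belongs to the cone. The variational inequality gives $\int_KE\,d\mu_h\le0$, and hence $E=0$ on $S(h)$. $\square$

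**Lemma A.3.** *Under Assumptions D and J, $\sup_{(0,1]}|\hat g_n-g|\to0$ almost surely, and the oscillations $o_j$ of $f_0$ on $I_j$ satisfy $J^{-1}\sum_jo_j^2\to0$. Given any design sequence with the first property, $\sigma\to\sigma_0$ in probability, both for the plug-in value and for a posterior sample.*

**Proof.** For $0<\epsilon<1$, Chernoff's bound gives
$$
P_0\Big(\max_j|N_j/\mathrm EN_j-1|>\epsilon\Big)\le2Je^{-c\epsilon^2n/J}
$$
for some $c>0$. This is summable, because $n/J\gg\omega_n^{-1}$ and $\omega_n^{-1}$ grows like a power of $n$. The Borel–Cantelli lemma and the uniform continuity of $g$ prove the first statement. The second holds because $f_0$ is bounded and is continuous outside a countable set.

Let $\boldsymbol P$ be the orthogonal projection in $\mathbb R^n$ that averages within bins, and let $\boldsymbol F_0=(f_0(X_i))_{i\le n}$. The first term of (2.3) is $n^{-1}\|(\boldsymbol I-\boldsymbol P)(\boldsymbol F_0+\boldsymbol\varepsilon)\|^2$. It tends to $\sigma_0^2$ in probability, because
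$$
n^{-1}\|\boldsymbol\varepsilon\|^2\to\sigma_0^2,\qquad \mathrm E\|\boldsymbol P\boldsymbol\varepsilon\|^2\le J\sigma_0^2,\qquad\|(\boldsymbol I-\boldsymbol P)\boldsymbol F_0\|^2\le\sum_jN_jo_j^2=o(n).
$$
The second term of (2.3) is $O_P(J/n)$, since $N_j(1-s_j)\le\lambda_j^{-2}$ and $\mathrm E\bar Y_j^2$ is bounded.

Under an inverse-gamma prior with parameters $(a_1,a_2)$, a posterior sample of $\sigma^2$ is $2a_2+n\hat\sigma_n^2$ divided by an independent chi-squared variable with $2a_1+n$ degrees of freedom. This ratio also tends to $\sigma_0^2$. $\square$
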